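\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,xcolor,mdframed}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{claim*}{Claim}
\newtheorem{mdresult}{Result}
\newenvironment{result}{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Credit}{\textnormal{\textsc{credit}}}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\kl}{kl}

\title{Exploration with Recency: Optimal Samples and Memory for\\ Sliding-window Streaming Multi-armed Bandits}
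\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sliding-window streaming multi-armed bandits (MABs), $n$ arms arrive in one pass and each expires after $W$ steps. Braverman, Wang, Wang and Zhou showed how to report an $\eps$-best arm of the window, with probability $1-\delta$ at any fixed time, using $O(\frac{n}{\eps^2}\log\frac{W}{\delta})$ pulls and $O(1/\eps)$ stored arms. We remove the dependence on $W$. Our algorithm makes $O(\frac{n}{\eps^2}\log\frac1\delta)$ pulls in the worst case and stores $O(\min\{W,1/\eps\})$ arms, and both bounds are optimal. We then determine the memory needed when at most $R$ pulls are allowed per arrival. For every $R\ge C\eps^{-2}\log\frac1\delta$, it is $\Theta(\min\{W,\frac1\eps(1+(\log^*W-\log^*R)_+)\})$, and it can be attained together with the optimal total number of pulls. Finally, we give an $O(1/\eps)$-memory algorithm that is correct at all times simultaneously and is sample-optimal for every window size.
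\end{abstract}

\section{Introduction}\label{sec:intro}
A basic task in stochastic multi-armed bandits (MABs) is to find, among $n$ arms with unknown reward distributions, one whose mean is within $\eps$ of the largest. For success probability $1-\delta$, this takes $\Theta(\frac{n}{\eps^2}\log\frac1\delta)$ pulls \cite{EMM06,MT04}. In the streaming model of Assadi and Wang \cite{AW20}, the arms arrive one at a time, and an arm that is not stored is lost. The same number of pulls then suffices with a constant number of stored arms \cite{AW20,JHTX21}.

\paragraph{Sliding-window streaming multi-armed bandits.}
To model applications in which old options become unavailable, Braverman, Wang, Wang and Zhou \cite{BWWZ26} let every arm expire $W$ steps after its arrival. They proved that tracking the exact best arm of the window takes $\Omega(W)$ memory. Their main algorithm \cite[Theorem 2]{BWWZ26} tracks an $\eps$-best arm with $O(1/\eps)$ memory and $O(\frac{n}{\eps^2}\log\frac W\delta)$ pulls. To our knowledge, this is the best bound in the literature.

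The factor $\log W$ pays for a union bound over the window. Ordinary streaming algorithms avoid such a factor by amortization, but their analyses follow a single best arm to the end of the stream. As \cite{BWWZ26} point out, these analyses break when the best arm can expire. This leaves the following question.
\begin{quote}
Does expiration make exploration with small memory more expensive in samples?
\end{quote}

\subsection{Our contributions}
We answer this question and determine the sample and space complexity of $\eps$-exploration up to constant factors. Table~\ref{tab:results} compares our bounds with the earlier ones. All our upper bounds on pulls and memory hold with probability one. The memory lower bounds assume $n\ge 2W$.

\paragraph{Weak exploration.}
In the \emph{weak} problem, the output at each fixed time must be $\eps$-best with probability $1-\delta$. Here expiration costs only a constant factor in samples.

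\begin{result}[Informal statement of Theorems~\ref{thm:memory}(a), \ref{thm:weak} and \ref{thm:samples}]\label{res:weak}
Weak $\eps$-exploration can be solved with $O(\frac{n}{\eps^2}\log\frac1\delta)$ pulls and $O(\min\{W,1/\eps\})$ stored arms. Each bound is optimal even if the other resource is unlimited.
\end{result}

The memory can be lowered to $(1+\rho)/\eps$ arms for any constant $\rho>0$. When $W>1/\eps$, at least $(1-\delta)(1/\eps-1)$ arms are necessary.

\paragraph{Pulls per arrival.}
The algorithm behind Result~\ref{res:weak} is amortized, so one arrival may trigger many pulls. We determine the price of forbidding this. Let
\[
\Lambda(W,R)=\max\{0,\ \log^*W-\log^*R\}.
\]

\begin{result}[Informal statement of Theorems~\ref{thm:memory} and \ref{thm:arrival}]\label{res:arrival}
Suppose that at most $R\ge C\eps^{-2}\log\frac1\delta$ pulls are allowed per arrival. The optimal memory for weak $\eps$-exploration is
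\[
\Theta\left(\min\left\{W,\ \frac{1+\Lambda(W,R)}{\eps}\right\}\right),
\]
and it is attained with $O(\frac{n}{\eps^2}\log\frac1\delta)$ pulls in total.
\end{result}

For $R=\Theta(\eps^{-2}\log\frac W\delta)$, this matches the algorithm of \cite{BWWZ26} in memory and in pulls per arrival, and removes $\log W$ from the total. On the other hand, no algorithm can make both its memory and its pulls per arrival independent of $W$.

\paragraph{Strong exploration.}
In the \emph{strong} problem, all $n$ outputs must be correct together. The bounds of \cite{BWWZ26} match for $W\le n^{0.99}$ and constant $\delta$, but leave a gap for long windows. We close it.

\begin{result}[Informal statement of Theorems~\ref{thm:samples} and \ref{thm:strong}]\label{res:strong}
The sample complexity of strong $\eps$-exploration is $\Theta\big(\frac{n}{\eps^2}\log\frac{n}{\delta\max\{1,\eps W\}}\big)$, and it is attained with $O(1/\eps)$ stored arms.
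\end{result}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}l|c|c@{}}
\toprule
Quantity & Bounds in \cite{BWWZ26} & This paper\\ \midrule
Weak: pulls with $O(1/\eps)$ space & $O(\frac n{\eps^2}\log\frac W\delta)$ & $\Theta(\frac n{\eps^2}\log\frac1\delta)$\\
Weak: space with $R$ pulls per arrival & $O(\frac1\eps)$ if $R\ge \frac{C}{\eps^2}\log\frac W\delta$ & $\Theta(\min\{W,\frac{1+\Lambda}{\eps}\})$ if $R\ge\frac C{\eps^2}\log\frac1\delta$\\
Strong: pulls with $O(1/\eps)$ space & $O(\frac n{\eps^2}\log\frac n\delta)$, $\Omega(\frac n{\eps^2}\log\frac nW)$ & $\Theta(\frac n{\eps^2}\log\frac{n}{\delta\max\{1,\eps W\}})$\\
\bottomrule
\end{tabular}
\caption{Earlier and new bounds for $\eps$-exploration, with $\Lambda=\Lambda(W,R)$.}\label{tab:results}
\end{table}

\paragraph{Our techniques.}
Our first algorithm combines two known devices. As in \cite{BWWZ26}, arms are sorted into $O(1/\eps)$ buckets by empirical mean, and each bucket stores one arm. As in the \textsc{Game-of-Coins} algorithm of \cite{AW20}, a newcomer displaces the stored arm by exhausting a budget that grows with each arrival. We test the newcomer against the bucket's threshold rather than against the stored arm; a related sequential test appears in \cite{JHTX21}.

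The new ingredient is the analysis. Arms near the threshold can drain the budget, so bad arms may well be accepted from time to time. We show that the \emph{last} arm accepted before a fixed time is nevertheless unlikely to be bad. That arm sits at the maximum of a random walk with independent steps. A switching argument bounds the probability that the maximum is reached on a bad step, whatever the laws of the other steps are.

For the upper bound in Result~\ref{res:arrival}, we merge bucket contents along a hierarchy whose block lengths grow like a tower. Such hierarchies underlie the $O(\log^*n)$-memory streaming algorithms of \cite{AW20,MPK21}, which build on \cite{AAAK17}. In ours, one tested arm vouches for an entire set of buckets, and the test is spread over many arrivals. For the lower bound, we start from the descending sequence of means used in \cite{BWWZ26} and nest $\Omega(\Lambda)$ copies of it. With few pulls per arrival, the evidence for a new copy could also have been produced by noise during a long run of poor arms. The algorithm therefore cannot discard the older copies.

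\paragraph{Additional related work.}
When all arms are accessible throughout, Cheu, Sundaram and Ullman \cite{CSU18} showed that finding an $\eps$-best arm of every prefix takes $\Theta(\frac n{\eps^2}\log\frac{\min\{n,1/\eps\}}{\delta})$ pulls. Barman, Krishnamurthy and Rahul \cite{BKR21} handle any family of intervals with a hitting set of size $\tau$ using $O(\frac n{\eps^2}\log\frac{\tau}{\eps\delta})$ pulls. The rate in Result~\ref{res:strong} was thus known to be achievable offline; our contribution is to achieve it in one pass with small memory. Our sample lower bounds adapt the constructions of \cite{MT04,CSU18,BWWZ26}, and we include them to certify optimality for all parameters.

\section{Problem Definition and Preliminaries}\label{sec:prelim}
We use the model and the problems of \cite{BWWZ26}. Throughout, $2\le W\le n$, $0<\eps\le1/8$ and $0<\delta\le1/4$. We set $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log_2x)$ otherwise.

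\begin{definition}[Sliding-window streaming MABs]
Arm $i\in[n]$ gives independent rewards from an unknown distribution on $[0,1]$ with mean $\mu_i$. The arms and their order are arbitrary but fixed in advance. In step $t$, arm $t$ arrives and arm $t-W$ is deleted if it is stored. The algorithm may pull the arriving arm and the stored arms, must output one of them, and decides which of them to keep. An arm that is not kept never returns. The \emph{window} at time $t$ is $[\max\{1,t-W+1\},t]$, and its arms are \emph{valid}.
\end{definition}

\begin{definition}[Complexity measures]
The \emph{sample complexity} is the total number of pulls. The \emph{space complexity} is the largest number of arms stored at one time, not counting the arriving arm. The \emph{per-arrival cost} is the largest number of pulls in one step.
\end{definition}

Only valid arms are stored, so the space complexity never exceeds $W$. Our lower bounds allow the algorithm to remember all past observations.

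\begin{problem}[$\eps$-exploration]
A valid arm is \emph{$\eps$-best} if its mean is at least the largest mean in the window minus $\eps$. An algorithm solves \emph{weak} $\eps$-exploration with probability $1-\delta$ if, on every instance and for every fixed $t$, its output in step $t$ is $\eps$-best with probability at least $1-\delta$. It solves \emph{strong} $\eps$-exploration with probability $1-\delta$ if, on every instance, with probability at least $1-\delta$ all its outputs are $\eps$-best.
\end{problem}

Our algorithms give each arm $i$ a \emph{label} $\theta_i$, which is meant as a lower estimate of $\mu_i$.

\begin{definition}[Summaries]
Arm $i$ is \emph{$x$-sound} if $\mu_i\ge\theta_i-x$. A \emph{summary} $S$ is a set of arms with distinct positive labels. We write $\lead_a(S)$ for the arm with the highest label among the arms of $S$ with index at least $a$, and $\lambda_a(S)$ for its label. If there is no such arm, then $\lambda_a(S)=0$. We put $\Top(S)=\lead_1(S)$.
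\end{definition}

\section{A Memory Lower Bound for \texorpdfstring{$\eps$}{eps}-Exploration in Sliding-Window MABs}\label{sec:memory}
We begin with memory. Part (a) below is the argument of \cite[Theorem 1 and Lemma E.2]{BWWZ26} with explicit constants. Part (b) is new.

\begin{theorem}\label{thm:memory}
Let $n\ge2W$. Consider an algorithm with space complexity $m$ that solves weak $\eps$-exploration with probability $1-\delta$.
\begin{enumerate}
\item[(a)] We have $m\ge(1-\delta)\min\{W-1,\lceil1/\eps\rceil-1\}$.
\item[(b)] If the per-arrival cost is at most an integer $R\ge1/\eps$, then
$m\ge\frac12\big\lfloor\frac1{4\eps}\big\rfloor\big\lfloor\frac{\Lambda(W,R)-1}{2}\big\rfloor$.
\end{enumerate}
In the setting of (b), the two bounds together give $m=\Omega(\min\{W,(1+\Lambda(W,R))/\eps\})$.
\end{theorem}

\begin{proof}
(a) Let $k=\min\{W-1,\lceil1/\eps\rceil-1\}$, so that $1/k>\eps$. Put $\mu_i=(k+1-i)/k$ for $i\le k$ and $\mu_i=0$ for $i>k$. Each arm $i\le k$ is the only $\eps$-best arm at time $i+W-1>k$. Hence it is stored at the end of step $k$ with probability at least $1-\delta$. Summing over $i$ gives $m\ge(1-\delta)k$.

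(b) Now let $k=\lfloor1/(4\eps)\rfloor$. All arms are Bernoulli with means in $[1/4,3/4]$. A \emph{filler} has mean $1/4$. A \emph{staircase} consists of $k$ arms with means $1/4+2\eps j$ for $j=k,k-1,\dots,1$, in this order. Define
\[
L_0=0,\qquad M_h=4\cdot3^{RL_{h-1}},\qquad L_h=k+M_hL_{h-1}\quad(h\ge1).
\]

\begin{claim*}
Let $h\ge0$, and let $X$ be a sequence of arms with $|X|+L_h\le W-1$. There is a sequence $Y$ with $|Y|\le L_h$ such that, on streams that begin with $XY$, the expected number of arms of $Y$ stored at the end of step $|XY|$ is at least $hk/2$.
\end{claim*}

We use induction on $h$. For $h=0$, take $Y$ empty. For $h\ge1$, let the \emph{reference stream} consist of $X$, one staircase, and then only fillers. Divide the first $M_hL_{h-1}$ of these fillers into $M_h$ consecutive \emph{slots} of length $L_{h-1}$ (the slots are empty if $h=1$). The last slot ends by step $W-1$.

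In the reference stream, the staircase arm at position $p$ is the only $\eps$-best arm at time $p+W-1\in[W,n]$. So from the end of the staircase to the end of the last slot, the expected number of stored staircase arms is at least $(1-\delta)k\ge3k/4$. Each arm is dropped at most once. Hence there is a slot during which the expected number of dropped staircase arms is at most $k/M_h$.

Let $X'$ be the part of the reference stream before this slot. Since $|X'|+L_{h-1}\le W-1$, the induction hypothesis applies to $X'$ and gives a sequence $Y'$ with $|Y'|\le L_{h-1}$. Compare the first $|X'Y'|$ steps on the reference stream and on $X'Y'$. The streams differ only in the last $|Y'|$ of these arms, which receive at most $RL_{h-1}$ pulls in these steps. Each outcome of such a pull is at most three times as likely as it is for a filler. Thus every transcript of these steps, including the algorithm's coins, is at most $3^{RL_{h-1}}$ times as likely on $X'Y'$ as on the reference stream.

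On $X'Y'$, the expected number of arms of our staircase dropped during $Y'$ is therefore at most $3^{RL_{h-1}}k/M_h=k/4$. At the end of $Y'$, the algorithm stores in expectation at least $3k/4-k/4$ arms of this staircase and at least $(h-1)k/2$ arms of $Y'$. Defining $Y$ by $XY=X'Y'$ proves the claim.

It remains to bound $L_h$. Let $u_0=R\ge\max\{k,8\}$ and $u_h=2^{2^{u_{h-1}}}$. For $u\ge8$ we have $u+4u\,3^{u^2}\le4^{u^2}\le2^{2^u}$, so $L_h\le u_h$ by induction. We may assume that $h=\lfloor(\Lambda(W,R)-1)/2\rfloor$ is positive. Then $\log^*u_h=\log^*R+2h<\log^*W$, so $L_h\le W-1$. The claim with $X$ empty gives $m\ge hk/2$.
\end{proof}

\section{Sample-Optimal Algorithms and Lower Bounds for \texorpdfstring{$\eps$}{eps}-Exploration}\label{sec:samples}
This section presents the weak algorithm, the sample lower bounds and the strong algorithm. The proofs are in Appendix~\ref{app:samples}.

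\subsection{An optimal algorithm for weak \texorpdfstring{$\eps$}{eps}-exploration}

\begin{theorem}\label{thm:weak}
For every $\rho\in(0,1]$, there is an algorithm that solves weak $\eps$-exploration with probability $1-\delta$ and stores at most $\lfloor(1+\rho)/\eps\rfloor$ arms. For every $t$, it makes $O\big(\frac{t}{\rho^2\eps^2}\log\frac1\delta\big)$ pulls in the first $t$ steps. It pulls only the arriving arm and does not need to know $n$.
\end{theorem}

We use Algorithm~\ref{alg:credit} with
\begin{equation}\label{eq:params}
\eta=\frac{\eps}{1+\rho},\qquad\gamma=\frac{\rho\eta}4,\qquad s=\Big\lceil\frac{\ln(8/\delta)}{2\gamma^2}\Big\rceil.
\end{equation}
A \emph{batch} consists of $s$ pulls of one arm. The first batch of an arm selects its bucket. The arm then pays two credits into that bucket and is tested at a price of one credit per batch. A poor arm usually fails at once and leaves a credit behind. A long run of poor arms thus pays for a long test of the next candidate.

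\begin{algorithm}[h]
\caption{Weak $\eps$-exploration with credits: $\Credit(\eta,\gamma,s)$}\label{alg:credit}
\KwIn{A stream of arms and parameters $\eta\ge4\gamma>0$, $s\in\mathbb N$.}
Let $K=\lfloor1/\eta\rfloor$. For each $\theta\in\{\eta,2\eta,\dots,K\eta\}$, create an empty bucket with credit $c_\theta=0$\;
\For{each arriving arm $i$}{
 Delete the expired arm if it is stored, leaving all credits unchanged\;
 Draw one \emph{screening} batch, with average $\widehat\mu_i$, and set $\theta_i\gets\eta\lfloor(\widehat\mu_i-2\gamma)/\eta\rfloor$\;
 \If{$\theta_i>0$}{
  $c_{\theta_i}\gets c_{\theta_i}+2$\;
  \While{$c_{\theta_i}>0$ and arm $i$ is not rejected}{
   Draw one \emph{test} batch and set $c_{\theta_i}\gets c_{\theta_i}-1$\;
   Reject arm $i$ if the average of all its test batches is below $\theta_i$\;
  }
  If arm $i$ is not rejected, \emph{accept} it: it replaces the content of bucket $\theta_i$\;
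 }
 Output the stored arm with the highest label, or arm $i$ if no arm is stored\;
}
\end{algorithm}

\begin{remark}
Suppose that $1/\eps$ is not an integer, $W>1/\eps$, $n\ge2W$ and $\delta\le\eps$. By Theorem~\ref{thm:memory}(a), and Theorem~\ref{thm:weak} with small $\rho$, the least possible memory is exactly $\lfloor1/\eps\rfloor$ arms.
\end{remark}

\subsection{Sample lower bounds for weak and strong \texorpdfstring{$\eps$}{eps}-exploration}

\begin{theorem}\label{thm:samples}
Every algorithm that solves weak $\eps$-exploration with probability $1-\delta$ makes $\Omega(\frac n{\eps^2}\log\frac1\delta)$ expected pulls on some instance. For strong $\eps$-exploration, the bound is $\Omega\big(\frac n{\eps^2}\log\frac{n}{\delta\max\{1,\eps W\}}\big)$. Both bounds hold with unlimited memory.
\end{theorem}

The hard instances place $\Theta(\min\{W,1/\eps\})$ separate best-arm problems, with increasing means, in every other block of $W$ arms.

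\subsection{An optimal algorithm for strong \texorpdfstring{$\eps$}{eps}-exploration}

\begin{theorem}\label{thm:strong}
There is an algorithm that, given $n$, solves strong $\eps$-exploration with probability $1-\delta$, with space complexity $O(1/\eps)$ and sample complexity $O\big(\frac n{\eps^2}\log\frac{n}{\delta\max\{1,\eps W\}}\big)$.
\end{theorem}

We cut the stream into blocks of length $W$, so that a window is a suffix of one block followed by a prefix of the next. The buckets of $\Credit$ at the end of a block answer all its suffixes. For the prefixes, we keep for each label the first arm that survives a long test. The union bound then involves only $O(1/\eps)$ events per block.

\section{Bounded Pulls per Arrival in Sliding-Window Streaming MABs}\label{sec:arrival}
We now match Theorem~\ref{thm:memory} while keeping the optimal sample complexity.

\begin{theorem}\label{thm:arrival}
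There is an absolute constant $C$ such that, for every $R\ge C\eps^{-2}\ln\frac1\delta$, some algorithm solves weak $\eps$-exploration with probability $1-\delta$, with per-arrival cost at most $R$, sample complexity $O(\frac n{\eps^2}\log\frac1\delta)$ and space complexity $O(\min\{W,(1+\Lambda(W,R))/\eps\})$.
\end{theorem}

The algorithm restarts $\Credit$ often enough that no step is expensive. Each finished block leaves a summary. We test only the top arm of that summary. If the arm passes, the summary is merged into that of a longer block, and otherwise the whole summary is discarded. A block of length $N$ leaves time for a test that errs with probability nearly exponentially small in $N$. The blocks of the next level can thus be nearly exponentially longer, and only $\Lambda(W,R)+O(1)$ levels have blocks longer than $1/\eps$. Appendix~\ref{app:arrival} gives the algorithm and its analysis.

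\section{Conclusion and Future Work}
An $\eps$-best arm of a sliding window can be tracked with $O(1/\eps)$ stored arms and, up to a constant factor, as few pulls as are needed to find one $\eps$-best arm offline. A cap of $R$ pulls per arrival multiplies the memory by $\Theta(1+\Lambda(W,R))$. We have not addressed the regret problem of \cite{BWWZ26}. Two questions about exploration remain open. Is the factor $\rho^{-2}$ in Theorem~\ref{thm:weak} necessary as the memory approaches $1/\eps$? Does the factor $\Lambda(W,R)$ persist when the arms arrive in random order?

\begin{thebibliography}{BWWZ26}
\bibitem[AAAK17]{AAAK17} A.~Agarwal, S.~Agarwal, S.~Assadi and S.~Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In \emph{COLT}, 2017.
\bibitem[AW20]{AW20} S.~Assadi and C.~Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In \emph{STOC}, 2020. arXiv:2004.04666.
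\bibitem[BKR21]{BKR21} S.~Barman, R.~Krishnamurthy and S.~Rahul. Optimal algorithms for range searching over multi-armed bandits. In \emph{IJCAI}, 2021. arXiv:2105.01390.
\bibitem[BWWZ26]{BWWZ26} V.~Braverman, C.~Wang, L.~Wang and S.~Zhou. Online learning with recency: Algorithms for sliding-window streaming multi-armed bandits. arXiv:2606.08977, 2026.
\bibitem[CSU18]{CSU18} A.~Cheu, R.~Sundaram and J.~Ullman. Skyline identification in multi-armed bandits. In \emph{ISIT}, 2018. arXiv:1711.04213.
\bibitem[EMM06]{EMM06} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem[JHTX21]{JHTX21} T.~Jin, K.~Huang, J.~Tang and X.~Xiao. Optimal streaming algorithms for multi-armed bandits. In \emph{ICML}, 2021. arXiv:2410.17835.
\bibitem[KCG16]{KCG16} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
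\bibitem[MPK21]{MPK21} A.~Maiti, V.~Patil and A.~Khan. Multi-armed bandits with bounded arm-memory: Near-optimal guarantees for best-arm identification and regret minimization. In \emph{NeurIPS}, 2021.
\bibitem[MT04]{MT04} S.~Mannor and J.~N.~Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
\end{thebibliography}

\appendix

\section{Technical Preliminaries}
We use two standard tools.

\begin{proposition}[Hoeffding's inequality]
Let $\widehat\mu$ be the average of $N$ independent $[0,1]$-valued variables with mean $\mu$. For $x\ge0$, each of $\Pr[\widehat\mu\ge\mu+x]$ and $\Pr[\widehat\mu\le\mu-x]$ is at most $e^{-2Nx^2}$.
\end{proposition}

Let $\kl(p,p')$ be the relative entropy between Bernoulli distributions. It satisfies
\begin{equation}\label{eq:kl}
p\ln\frac1{p'}-\ln2\ \le\ \kl(p,p')\ \le\ \frac{(p-p')^2}{p'(1-p')}.
\end{equation}

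\begin{proposition}[{\cite[Lemma 1]{KCG16}}]\label{prop:change}
Let two Bernoulli instances $\nu,\nu'$ differ only in arm $i$, whose means are $p,p'\in(0,1)$. Consider an algorithm that stops almost surely, and let $T_i$ be its number of pulls of arm $i$. Every event $\mathcal E$ determined by its run satisfies
$\E_\nu[T_i]\,\kl(p,p')\ge\kl(\Pr_\nu[\mathcal E],\Pr_{\nu'}[\mathcal E])$.
\end{proposition}

\section{The Complete Details for Results in Section~\ref{sec:samples}}\label{app:samples}

\subsection{The analysis of Theorem~\ref{thm:weak} and Algorithm~\ref{alg:credit}}
Fix $\eta\ge4\gamma$, $s$ and a number $q$ with $e^{-2s\gamma^2}\le q\le1/4$. We imagine that each arm comes with a screening batch and an infinite sequence of test batches, all drawn independently in advance. Let $\tau_i\in\{1,2,\dots,\infty\}$ be the first $k$ for which the average of the first $k$ test batches of arm $i$ is below $\theta_i$. Given all screening batches, the labels are fixed and the $\tau_i$ are independent.

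We first show that a fixed arm is unlikely to be mislabeled or rejected.

\begin{lemma}\label{lem:one}
For each arm $i$, with probability at least $1-4q$ we have $\mu_i-3\gamma-\eta<\theta_i\le\mu_i-\gamma$ and $\tau_i=\infty$.
\end{lemma}
\begin{proof}
With probability at least $1-2q$ we have $|\widehat\mu_i-\mu_i|\le\gamma$, which gives the bounds on $\theta_i$. Given such a label, $\Pr[\tau_i<\infty]\le\sum_{k\ge1}q^k\le2q$ by Hoeffding's inequality.
\end{proof}

The next lemma replaces the union bound over the window. Its conclusion depends neither on the length of the walk nor on the laws of the steps outside $B$.

\begin{lemma}\label{lem:walk}
Let $X_1,\dots,X_u$ be independent integer-valued random variables. Put $Z_0=0$ and $Z_j=X_1+\dots+X_j$, and let $J$ be the first index in $\{0,\dots,u\}$ at which $Z$ is largest. Let $p\le1/4$ and $B\subseteq[u]$. Suppose that every $j\in B$ satisfies $X_j\ge-1$ and $\Pr[X_j\ge k]\le p^{k+1}$ for all integers $k\ge0$. Then $\Pr[J\in B]\le p$.
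\end{lemma}
\begin{proof}
For $j\in B$ and $k\ge1$, let $\mathcal A_{j,k}$ be the event that
\[
Z_{j-1}+k>Z_i\ \text{ for all }i<j,\qquad\text{and}\qquad Z_i-Z_j\le0\ \text{ for all }i>j.
\]
This event is determined by the steps other than $X_j$. We have $J=j$ exactly when, for some $k\ge1$, both $X_j=k$ and $\mathcal A_{j,k}$ hold. Since $\Pr[X_j=-1]\ge1-p$, independence gives
\begin{equation}\label{eq:switch}
\Pr[J\in B]\le\sum_{k\ge1}\frac{p^{k+1}}{1-p}\sum_{j\in B}\Pr[X_j=-1\text{ and }\mathcal A_{j,k}].
\end{equation}
Fix $k$ and a realization of the walk, and let $Z^*=\max_iZ_i$. If $X_j=-1$ and $\mathcal A_{j,k}$ holds, then $Z_{j-1}>Z_i$ for all $i\ge j$. Different such indices $j$ therefore have different values $Z_{j-1}$. All these values are integers in $(Z^*-k,Z^*]$, so there are at most $k$ such indices. Hence the inner sum in \eqref{eq:switch} is at most $k$, and
\[
\Pr[J\in B]\le\sum_{k\ge1}\frac{k\,p^{k+1}}{1-p}=\frac{p^2}{(1-p)^3}\le p.\qedhere
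\]
\end{proof}

\begin{lemma}\label{lem:bucket}
Fix a bucket $\theta$, a step $t$ and a number $x\ge1$. The probability that the last arm accepted into bucket $\theta$ by step $t$ exists and has mean at most $\theta-x\gamma$ is at most $q^{x^2}$.
\end{lemma}
\begin{proof}
Condition on all screening batches, and let $i_1<\dots<i_u\le t$ be the arms with label $\theta$. The credit of the bucket is at most $2u$ up to step $t$, so truncating the $\tau_i$ at $2u+1$ does not change its history. Put $X_j=\min\{\tau_{i_j},2u+1\}-2\ge-1$.

Let $c^{(j)}$ be the credit after arm $i_j$ is processed, with $c^{(0)}=0$. Arm $i_j$ is accepted exactly when it survives $c^{(j-1)}+2$ batches, that is, when $X_j>c^{(j-1)}$. Whether or not it is accepted, $c^{(j)}=\max\{0,c^{(j-1)}-X_j\}$. This is Lindley's recursion from queueing theory, and induction gives $c^{(j)}=\max_{i\le j}Z_i-Z_j$. So arm $i_j$ is accepted exactly when $Z_j>\max_{i<j}Z_i$. The last accepted arm, if there is one, is therefore $i_J$.

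Let $B=\{j:\mu_{i_j}\le\theta-x\gamma\}$ and $p=q^{x^2}$. If $X_j\ge k\ge0$, then the first $k+1$ test batches of arm $i_j$ have average at least $\theta$. For $j\in B$, this has probability at most $p^{k+1}$ by Hoeffding's inequality. Lemma~\ref{lem:walk} now applies.
\end{proof}

We can now describe the buckets as seen from any fixed interval.

\begin{lemma}\label{lem:interval}
Fix $a\le t$ with $t-a<W$. Let $\mu^*=\max_{a\le i\le t}\mu_i$, and let $S$ be the summary stored by $\Credit$ after step $t$. With probability at least $1-8q$, both of the following hold:
\begin{enumerate}
\item[(i)] $\lambda_a(S)>\mu^*-3\gamma-\eta$;
\item[(ii)] $\lead_a(S)$, if it exists, is $\gamma$-sound.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i^*\in[a,t]$ have mean $\mu^*$, and suppose that the event of Lemma~\ref{lem:one} holds for $i^*$. If $\theta_{i^*}\le0$, then (i) holds because $\lambda_a(S)\ge0$. Otherwise $i^*$ is accepted. At time $t$ its bucket holds $i^*$ or a later arm, so (i) holds again.

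List the positive labels above $\mu^*-3\gamma-\eta$ as $\phi_0<\phi_1<\cdots$. If (i) holds and (ii) fails, then some bucket $\phi_j$ holds an arm of $[a,t]$ that is not $\gamma$-sound. This arm has mean at most $\phi_j-\gamma$. For $j\ge3$ its mean is even at most $\phi_j-j\gamma$, because
\[
\phi_j-\mu^*>(j-1)\eta-3\gamma\ge(4j-7)\gamma\ge j\gamma.
\]
By Lemma~\ref{lem:bucket}, such a bucket exists with probability at most $3q+\sum_{j\ge3}q^{j^2}\le4q$.
\end{proof}

\begin{proof}[\textbf{Finalizing the proof of Theorem~\ref{thm:weak}}]
Use the parameters \eqref{eq:params} and $q=\delta/8$. There are $\lfloor(1+\rho)/\eps\rfloor$ buckets, each with at most one arm. Each arrival uses one screening batch and creates at most two credits, so the first $t$ steps use at most $3st$ pulls. Since $\gamma\ge\rho\eps/8$, this is the stated bound.

Apply Lemma~\ref{lem:interval} to the window at time $t$. On its event, if some arm is stored, then the output has mean greater than $\mu^*-4\gamma-\eta=\mu^*-\eps$. If no arm is stored, then (i) gives $\mu^*<\eps$, and every valid arm is $\eps$-best.
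\end{proof}

\subsection{The analysis of Theorem~\ref{thm:samples}}
\paragraph{The instances.}
Let $r=\min\{\lfloor W/2\rfloor,\lfloor1/(8\eps)\rfloor\}\ge1$ and $g=\lfloor W/r\rfloor\ge2$. Cut the stream into blocks of length $W$. In every odd-numbered full block, the first $rg$ arms form $r$ consecutive \emph{groups} of size $g$, numbered $k=0,\dots,r-1$. All arms are Bernoulli, and arms outside the groups have mean $1/4$.

Let $\ell_k=1/4+4k\eps$. The first arm of group $k$ is its \emph{leader} and has mean $\ell_k+2\eps$. The other arms are \emph{followers} and have mean $\ell_k$, except that at most one follower per group is \emph{planted} and has mean $\ell_k+4\eps\le3/4$. An instance is described by a vector $z$, where $z_G$ is the planted follower of group $G$, or $0$ if there is none.

When the last arm of group $k$ arrives, all valid arms outside the group have mean at most $\ell_k$. So the only $\eps$-best arm at that time is the planted follower if there is one, and the leader otherwise. There are at least $n/(4W)$ odd-numbered full blocks, and $rg\ge W/2$. Hence the number $M$ of groups and the number $F=M(g-1)$ of followers satisfy
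\[
M\ge\frac{nr}{4W}\ge\frac{n}{64\max\{1,\eps W\}},\qquad F\ge\frac n{16}.
\]
By \eqref{eq:kl}, $\kl(\ell_k,\ell_k+4\eps)\le\kappa:=86\eps^2$. Let $Q$ be the largest expected number of pulls on these instances. We may assume that $Q$ is finite.

\paragraph{The weak bound.}
Compare $z=0$ with the instance in which only follower $i$ is planted. The event that the leader is output at the end of the group of $i$ has probability at least $1-\delta$ in the first instance and at most $\delta$ in the second. Proposition~\ref{prop:change} gives $\kappa\,\E_0[T_i]\ge\kl(1-\delta,\delta)\ge\frac14\ln\frac1\delta$. Summing over the followers,
\begin{equation}\label{eq:weaklb}
Q\ge\frac F{4\kappa}\ln\frac1\delta.
\end{equation}

\paragraph{The strong bound.}
Let $\mathcal E_z$ be the event that the outputs at the ends of all groups are the correct ones for $z$. These events are disjoint, and a strong algorithm has $\Pr_z[\mathcal E_z]\ge1-\delta$. For a follower $i$ of group $G$, let $z^{i}$ and $z^{-i}$ be $z$ with $z_G$ replaced by $i$ and by $0$, respectively. By disjointness, every $z$ satisfies
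\[
\sum_{i\text{ planted in }z}\Pr\nolimits_z[\mathcal E_{z^{-i}}]\le\delta.
\]
Draw the $z_G$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform among the followers of $G$. Write $\langle\cdot\rangle$ for the average over $z$. Averaging the last inequality gives
\[
\delta\ge\frac1{2(g-1)}\sum_i\big\langle\Pr\nolimits_{z^i}[\mathcal E_{z^{-i}}]\big\rangle,
\]
where $i$ ranges over all followers. Since $\Pr_{z^{-i}}[\mathcal E_{z^{-i}}]\ge1/2$, Proposition~\ref{prop:change} and \eqref{eq:kl} give
\[
\Pr\nolimits_{z^i}[\mathcal E_{z^{-i}}]\ge\tfrac14\exp(-2\kappa\,\E_{z^{-i}}[T_i]).
\]
Each $z_G$ equals $0$ with probability $1/2$, so $\sum_i\langle\E_{z^{-i}}[T_i]\rangle\le2\sum_i\langle\E_z[T_i]\rangle\le2Q$. Jensen's inequality now yields $\delta\ge\frac M8e^{-4\kappa Q/F}$, that is, $Q\ge\frac F{4\kappa}\ln\frac M{8\delta}$. A strong algorithm also satisfies \eqref{eq:weaklb}. Adding five times \eqref{eq:weaklb} and using $\delta^{-5}\ge512$, we get $6Q\ge\frac F{4\kappa}\ln\frac{64M}{\delta}$, which is the claimed bound.\qed

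\subsection{The analysis of Theorem~\ref{thm:strong}}
If $\eps W\le1$, we use the algorithm of \cite[Lemma 4.2]{BWWZ26}. It solves strong $\eps$-exploration with probability $1-\delta$, using $O(1/\eps)$ space and $O(\frac n{\eps^2}\log\frac n\delta)$ pulls. For $\eps W>1$, it suffices to output $2\eps$-best arms with $O(\frac n{\eps^2}\log\frac{n}{\delta\eps W})$ pulls, and then to run that algorithm with $\eps/2$ in place of $\eps$.

\paragraph{The algorithm.}
Set
\[
\eta=\frac\eps2,\quad\gamma=\frac\eps8,\quad q=\frac{\delta\eps}{21\lceil n/W\rceil},\quad s=\Big\lceil\frac{\ln(1/q)}{2\gamma^2}\Big\rceil,\quad L=1+\Big\lceil\frac{\ln W}{\ln(1/q)}\Big\rceil.
\]
Then $K\le2/\eps\le1/q$ and $q\le1/64$. Cut the stream into blocks of length $W$, the last one possibly shorter. In each block, do the following.
\begin{enumerate}
\item Run a fresh copy of $\Credit(\eta,\gamma,s)$. Its summary at the end of the block is the \emph{snapshot} of the block. Keep each snapshot arm until it expires.
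\item For each positive label, keep a \emph{pioneer} slot, which is emptied when the block starts. If arm $i$ arrives with $\theta_i>0$ and slot $\theta_i$ is empty, draw up to $L$ fresh batches of the arm, and reject it as soon as their running average is below $\theta_i$. If it survives all $L$ batches, put it in the slot. At most $8W$ batches per block are spent on these tests; any further testing is skipped.
\item Output an arm with the highest label among the pioneers of the current block and the valid snapshot arms of the previous block. If there is none, output the arriving arm.
\end{enumerate}
The algorithm stores at most $3K$ arms and makes at most $3sn+8sW\lceil n/W\rceil\le19sn$ pulls, as required. We first show that the limit of $8W$ batches rarely matters.

\begin{lemma}\label{lem:cap}
Without the limit, the pioneer tests of a block use more than $8W$ batches with probability at most $(K+1)q$.
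\end{lemma}
\begin{proof}
This is trivial if $L\le8$, so assume $L>8$. The definition of $L$ gives $W\ge q^{-(L-2)}$. Condition on the labels, and let $f_i(k)$ be the probability that arm $i$ would survive $k$ batches. The arm survives $k+l$ batches if it survives the first $k$, and the next $l$ survive as a test of their own. Hence $f_i(k+l)\ge f_i(k)f_i(l)$. Call arm $i$ \emph{heavy} if $f_i(L)\ge4^{-L}$, and \emph{light} otherwise.

For a light arm and $1\le k\le L$,
\[
4^{-L}>f_i(L)\ge f_i(k)^{\lceil L/k\rceil}\ge f_i(k)^{2L/k},
\]
so $f_i(k)\le2^{-k}$. The length of its test is thus stochastically dominated by the waiting time for a head of a fair coin, independently over the arms. The light arms use more than $4W$ batches with probability at most $\Pr[\mathrm{Bin}(4W,\frac12)<W]\le e^{-W/2}\le q$.

For each label, the probability that more than $\lceil4^L\ln(1/q)\rceil$ heavy arms are tested is at most $q$, since that many heavy arms would all have to be rejected. If this happens for no label, then the heavy arms use at most
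\[
KL\lceil4^L\ln(1/q)\rceil\le q^{-2}8^L\le q^{-2-L/2}\le q^{-(L-2)}\le W
\]
batches.
\end{proof}

\begin{proof}[\textbf{Finalizing the proof of Theorem~\ref{thm:strong}}]
Call an arm \emph{critical} if, for some multiple $x\in(0,1]$ of $\eps$, it is the first or the last arm of its block with mean at least $x$. A block has at most $2/\eps$ critical arms. For the algorithm without the limit, consider the following events in one block.
\begin{itemize}
\item Every critical arm $i$ has $\theta_i>\mu_i-3\gamma-\eta$ and is rejected by neither of its tests. By Lemma~\ref{lem:one}, applied to each test, this fails with probability at most $16q/\eps$.
\item Every snapshot arm is $\gamma$-sound. By Lemma~\ref{lem:bucket}, this fails with probability at most $Kq$.
\item Every pioneer is $\gamma$-sound. By Hoeffding's inequality, this fails with probability at most $Wq^L\le q$.
\item The limit is not exceeded. By Lemma~\ref{lem:cap}, this fails with probability at most $(K+1)q$.
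\end{itemize}
These probabilities sum to at most $21q/\eps$. So with probability at least $1-\delta$, all the events hold in all blocks, and then the limit does not affect the run.

Suppose so, and consider any window, with largest mean $\mu^*$. We may assume $\mu^*\ge\eps$. Let $x=\eps\lfloor\mu^*/\eps\rfloor$, and note that $x-3\gamma-\eta>0$. If a best arm of the window lies in the current block, then the first arm of this block with mean at least $x$ has arrived, so its pioneer slot is occupied. Otherwise, the last arm of the previous block with mean at least $x$ is valid. It was accepted, so the snapshot contains it or a later arm with the same label. In both cases, the output has a label above $x-3\gamma-\eta$. It is $\gamma$-sound, so its mean exceeds $x-4\gamma-\eta=x-\eps>\mu^*-2\eps$.
\end{proof}

\section{The Complete Details for Results in Section~\ref{sec:arrival}}\label{app:arrival}

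\subsection{The algorithm for Theorem~\ref{thm:arrival}}
Set
\[
\gamma=\frac{\eps}{12},\quad\eta=\frac\eps3,\quad K=\Big\lfloor\frac3\eps\Big\rfloor,\quad b=\Big\lceil\log_2\frac{192}\delta\Big\rceil,\quad s=\Big\lceil\frac b{\gamma^2}\Big\rceil,\quad q=4^{-b}\ge e^{-2s\gamma^2},
\]
and choose $C$ so that $R\ge5s$. If $W=2$, it suffices to draw one batch of each arm and output the valid arm with the larger average. So assume $W\ge3$, and define
\[
y_0=\Big\lfloor\min\Big\{\frac R{5s},\frac W3\Big\}\Big\rfloor,\qquad y_{h+1}=y_h2^{by_h},\qquad N_h=8^hy_h,\qquad B_h=\frac{N_{h+1}}{N_h}=8\cdot2^{by_h}.
\]
Let $H\ge0$ be the largest $h$ with $3N_h\le W$. For $h\le H$, the \emph{level-$h$ blocks} are the intervals $((j-1)N_h,jN_h]$, $j\ge1$. For $h<H$, each level-$(h+1)$ block is the \emph{parent} of $B_h$ level-$h$ blocks, its \emph{children}. We regard all level-$H$ blocks as siblings.

\paragraph{Summaries and tests.}
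If all arms of a summary $S'$ come after those of a summary $S$, let $S\oplus S'$ consist of $S'$ and those arms of $S$ whose label exceeds every label in $S'$. This is the usual pruning rule for sliding-window maxima. Longer products are evaluated from left to right. Put
\[
\gamma_h=2^{-h}\gamma,\qquad\sigma_h=5\gamma-4\gamma_h,\qquad\text{so that}\quad\sigma_0=\gamma\quad\text{and}\quad\sigma_{h+1}=\sigma_h+2\gamma_h\le5\gamma.
\]
Each block $v$ has a summary $S(v)$ and a test, defined as follows.
\begin{enumerate}
\item For a level-$0$ block $v$, run a fresh copy of $\Credit(\eta,\gamma,s)$ on $v$, and let $S(v)$ be its final summary. The summary of the running copy is the \emph{live} summary.
\item To test a level-$h$ block $v$, draw $N_h/2^h$ fresh batches of the arm $i=\Top(S(v))$. The block \emph{passes} if their average is at least $\theta_i-\sigma_h-\gamma_h$. A block with an empty summary passes without pulls.
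\item For a block $v$ of level $h\ge1$, $S(v)$ is the $\oplus$-product of the summaries of its passing children.
\end{enumerate}

\paragraph{The schedule.}
Let $D_0=0$ and $D_{h+1}=D_h+N_h$, so that $D_{h+1}\le2N_h$. A level-$h$ block with right endpoint $e$ is tested during steps $e+D_h+1,\dots,e+D_{h+1}$. These intervals are disjoint for different blocks of one level. Level $0$ may draw one batch in every step, and level $h\ge1$ may draw one batch in every step $t\equiv2^{h-1}\pmod{2^h}$. As $2^h$ divides $N_h$, this provides exactly the $N_h/2^h$ batches needed.

Level $h$ keeps a \emph{pending} summary, which is under test, and an \emph{accumulator} $A_h$. When the test of $v$ ends, we set $A_h\gets A_h\oplus S(v)$ if $v$ passes, and discard $S(v)$ otherwise. If $h<H$ and $v$ is the last child of its parent, then $A_h$ becomes the pending summary of level $h+1$ and is reset to empty. This happens at the end of step $e+D_{h+1}$, just before the test of the parent begins.

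The arms of a level-$h$ block with right endpoint $e$ are valid through step $e-N_h+W\ge e+D_{h+1}$. Hence every test is feasible, and arms expire only from $A_H$. Deleting them does not change which valid arms $A_H$ contains, then or later.

At the end of each step, the algorithm outputs a stored arm with the highest label, or the arriving arm if none is stored.

\subsection{The analysis of Theorem~\ref{thm:arrival}}
The theorem follows from Lemmas~\ref{lem:resources} and~\ref{lem:correct} below.

\begin{lemma}\label{lem:resources}
The algorithm has per-arrival cost at most $R$, sample complexity at most $5sn$, and space complexity $O(\min\{W,(1+\Lambda(W,R))/\eps\})$.
\end{lemma}
\begin{proof}
A step serves level $0$ and at most one other level, so the block tests use at most two batches per step. A copy of $\Credit$ uses at most three batches per arm in total, and at most $1+2N_0$ in one step. This gives at most $5sn$ pulls overall and at most $5N_0s\le R$ per step.

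Summaries have at most $K$ arms, so the space is at most $2K+2\sum_{h\le H}\min\{N_h,K\}$. Let $g$ be the least index with $g\ge1$ and $N_g>K$. The levels below $g$ contribute $O(K)$, because $N_h$ grows at least geometrically. If $g>H$, we are done.

Otherwise $H\ge1$. This rules out $y_0=\lfloor W/3\rfloor$, so $y_0\ge R/(10s)$. We have $y_g\ge y_0$, $y_g\ge b$ and $y_g\ge2^g$, and the last bound gives $y_g^4\ge N_g>K$. Therefore
\[
R\le10sy_0=O(bK^2y_0)=O(y_g^{10}),
\]
and $\log^*y_g\ge\log^*R-O(1)$. Since $y_{h+1}\ge2^{y_h}$ and $y_H\le W$, we get $H-g\le\log^*W-\log^*y_g\le\Lambda(W,R)+O(1)$. Finally, the stored arms are distinct and valid, so there are at most $W$ of them.
\end{proof}

\begin{lemma}\label{lem:merge}
Let $S=S_1\oplus\dots\oplus S_r$ and $a\ge1$. Then $\lambda_a(S)=\max_j\lambda_a(S_j)$. If $\lead_a(S)$ exists, it equals $\lead_a(S_j)$ for some $j$.
\end{lemma}
\begin{proof}
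By induction it suffices to treat $r=2$. If $S_1$ has no arm of index at least $a$, both statements are clear. Otherwise, all arms of $S_2$ have index at least $a$. Then $\lead_a(S)$ is $\lead_a(S_1)$ if the label of that arm exceeds every label in $S_2$, and it is $\Top(S_2)=\lead_a(S_2)$ if not.
\end{proof}

\begin{lemma}\label{lem:correct}
For every fixed $t$, the output in step $t$ is $\eps$-best with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $[a,t]$ be the window, and let $i^*$ be an arm in it with the largest mean $\mu^*$.

\emph{The state at the end of step $t$.}
The pending summary of level $h$ is $S(v_h)$, where $v_h$ is the last level-$h$ block whose right endpoint is at most $t-D_h$. We ignore the levels for which there is no such block. The accumulator $A_h$ is the product over the passing earlier siblings of $v_h$, less any expired arms. Since $D_{h+1}=D_h+N_h$, the block $v_{h+1}$ immediately precedes the parent of $v_h$. Thus $[1,t]$ is partitioned into the blocks $v_h$, their earlier siblings, and the arms after $v_0$, which the live summary covers.

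\emph{The good event.}
Call a level-$h$ test \emph{faithful} if its average is within $\gamma_h$ of the mean of the tested arm, or if it uses no pulls. The tested arm is chosen before the batches are drawn. So a test is unfaithful with probability at most $2\exp(-2sN_h2^{-h}\gamma_h^2)\le2q^{y_h}$. If the test of a level-$h$ block $v$ with a nonempty summary is faithful, then
\begin{equation}\label{eq:test}
\Top(S(v))\text{ is $\sigma_h$-sound}\ \Longrightarrow\ v\text{ passes}\ \Longrightarrow\ \Top(S(v))\text{ is $\sigma_{h+1}$-sound}.
\end{equation}

Call a block of level $h<H$ \emph{watched} if its parent contains $a$, contains $i^*$, contains $v_h$, or equals $v_{h+1}$. Call a level-$H$ block watched if it meets $[a,t]$. The set of watched blocks is deterministic. It has at most $4B_h$ blocks at level $h$; for $h=H$ this follows from $W<3B_HN_H$. Consider two events.
\begin{enumerate}
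\item[(E1)] Let $v$ be $v_0$, or a level-$0$ block that contains $a$, $i^*$ or $t$. For each such $v$, the conclusions of Lemma~\ref{lem:interval} hold for the copy of $\Credit$ run on $v$, for both intervals $v\cap[1,t]$ and $v\cap[a,t]$ (when nonempty).
\item[(E2)] Every test of a watched block that has ended by step $t$ is faithful.
\end{enumerate}
The probability that one of them fails is at most
\[
64q+\sum_{h\le H}4B_h\cdot2q^{y_h}=64q+64\sum_{h\le H}2^{-by_h}\le192\cdot2^{-b}\le\delta.
\]
Assume that both hold. Below, we consider only summaries formed and tests ended by step $t$, and a statement about a lead is vacuous if the lead does not exist.

\emph{The lead of every stored summary is $5\gamma$-sound.}
Let $S$ be a product of summaries of passing level-$h$ blocks, each of which is watched or ends before $a$. By Lemma~\ref{lem:merge}, $\lead_a(S)=\lead_a(S(w))$ for one of these blocks $w$, and $w$ meets $[a,t]$. If $a\notin w$, then this arm is $\Top(S(w))$, which is $5\gamma$-sound by \eqref{eq:test}. Hence
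\begin{equation}\label{eq:lead}
\lead_a(S)\text{ is $5\gamma$-sound, or it equals }\lead_a(S(w))\text{ for the level-$h$ block }w\ni a.
\end{equation}
For the level-$0$ block $w\ni a$, the arm $\lead_a(S(w))$ is $\gamma$-sound by (E1). All children of a block containing $a$ are watched. So by \eqref{eq:lead} and induction on the level, $\lead_a(S(w))$ is $5\gamma$-sound for every block $w\ni a$. The first alternative in \eqref{eq:lead} therefore always holds. This covers every $A_h$, and every $S(v_h)$ with $h\ge1$. The live summary and $S(v_0)$ are covered by (E1).

\emph{Some stored summary $S$ has $\lambda_a(S)>\mu^*-3\gamma-\eta$.}
If $i^*$ is covered by the live summary, this is (E1). Otherwise, let $w_h$ be the level-$h$ block containing $i^*$. If $S(w_h)$ is nonempty, its top arm is $\sigma_h$-sound. For $h=0$ this is (E1). For $h\ge1$ it follows from \eqref{eq:test}, because by Lemma~\ref{lem:merge} that arm is the top arm of a passing watched child. The block $w_h$ is itself watched, so by \eqref{eq:test} it passes if its test has ended.

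By (E1), $\lambda_a(S(w_0))>\mu^*-3\gamma-\eta$. By Lemma~\ref{lem:merge}, this inequality carries over from $S(w_h)$ to every product into which $S(w_h)$ is merged. For some $h$, the block $w_h$ is $v_h$ or an earlier sibling of $v_h$. Hence $S(v_h)$ or $A_h$ satisfies the inequality.

\emph{The output.}
If no arm is stored, then $\mu^*<3\gamma+\eta<\eps$, and every valid arm is $\eps$-best. Otherwise, the output is the lead of its summary, and its label exceeds $\mu^*-3\gamma-\eta$. It is $5\gamma$-sound, so its mean exceeds $\mu^*-8\gamma-\eta=\mu^*-\eps$.
\end{proof}

\end{document}
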